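# Understanding the Price of Heterogeneity in Fair Column Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Column subset selection reconstructs all features of a data set from a few visible ones. For a single data matrix, $\Theta(k/\varepsilon)$ features are necessary and sufficient to come within a factor $1+\varepsilon$ of the best rank-$k$ subspace. The fair version asks for one set of features that serves $N$ clients with different data, and its optimal size has not been known. We determine this size up to absolute constants, taking the best common rank-$k$ subspace as the benchmark. If all clients use one linear decoder, it is $\Theta(k/\varepsilon+\sqrt{kN/\varepsilon})$. If clients may use different decoders, it is $\Theta((k/\varepsilon)\log(2+\varepsilon N/k))$. In particular, up to $k/\varepsilon$ arbitrary clients cost only a constant factor more than one. With $T$ decoders, the optimal exponent of $N$ is $1/(T+1)$. All upper bounds are attained in randomized polynomial time, although the benchmark is NP-hard to approximate. The algorithm repeatedly discards features, guided by the leverage scores of a fractional subspace.

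## 1 Introduction

Many learning systems can measure, store or transmit only a small part of their features. Column subset selection (CSS) chooses this part so that the remaining features can be reconstructed linearly. For one data matrix the problem is well understood: $\Theta(k/\varepsilon)$ columns are needed to match rank-$k$ PCA up to a factor $1+\varepsilon$ (Deshpande & Vempala, 2006; Guruswami & Sinop, 2012; Boutsidis et al., 2014).

The situation changes when the same features must serve several populations, such as demographic groups or the clients of a federated system. A selection that is good on average can fail an individual client. Fair CSS therefore minimizes the largest error over the clients. Matakos et al. (2024) obtained relative-error guarantees for two groups. Song et al. (2024) considered many groups, with an approximation factor that grows with the rank and the dimension. Selecting features separately for each client gives relative error with $O(Nk/\varepsilon)$ features, and we know of no better published bound of this kind. This leaves a basic question:

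<p align="center"><b><i>How many features must be visible so that every client does as well as with the best common subspace?</i></b></p>

A related setting appears in the analysis of distributed self-supervised learning by Chen et al. (2026). They model masked training as linear reconstruction of hidden coordinates from visible ones. They then compare feature spaces under heterogeneous data through the *representability vector*, which records how much of each coordinate a space retains. This is the vector of leverage scores, which we use to design the mask. Its entries sum to at most $k$, while the normalized residual energies of the clients sum to at most $N$. Controlling both sums while discarding features produces the term $\sqrt{kN/\varepsilon}$, which turns out to be necessary.

Our contributions are as follows.

1. We prove that the optimal mask for one shared decoder has size $\Theta(k/\varepsilon+\sqrt{kN/\varepsilon})$.
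2. We prove that the optimal size for personalized decoders is $\Theta((k/\varepsilon)\log(2+\varepsilon N/k))$. For every intermediate number of decoders, our bounds match up to logarithmic factors.
3. We attain the upper bounds in polynomial time by rounding a semidefinite relaxation directly to a mask. The guarantee holds for each client separately.
4. We show that the benchmark matters. Against the best $k$ columns with personalized decoders, no efficient algorithm achieves even a polylogarithmic increase in size, under a standard complexity assumption.

## 2 Related Work

**Column Subset Selection.** The entries of the representability vector of a subspace are its leverage scores, whose use in CSS goes back to Drineas et al. (2008). Chen & Price (2019) obtained an $O(k/\varepsilon)$ bound for regression onto a prescribed subspace. Given a rank-$k$ subspace, standard repetition of such a result leads to $O((k/\varepsilon)\log N)$ features with personalized decoders. Repetition does not give a single decoder or the optimal logarithm, and it requires the subspace as input.

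**Fair Dimensionality Reduction.** Samadi et al. (2018) and Tantipongpipat et al. (2019) introduced the semidefinite relaxation that we use and rounded it to a subspace. Fries et al. (2026) study related worst-case objectives. Song et al. (2024) showed that the best common subspace is NP-hard to approximate within any constant factor.

**Fair CSS.** The closest works are Matakos et al. (2024), who select $O(k)$ columns for two groups, and Song et al. (2024). The latter state an algorithm with $O(k\log k)$ columns and approximation factor $O(k(\log\log k)(\log d))$, built on a bicriteria common subspace. That statement displays no dependence on the number of groups. Proposition 4.4 gives a complexity barrier to such a guarantee if the optimum is taken over $k$ columns with group-specific decoders. We do not use their algorithm.

**Sparsification by Partial Coloring.** Partial coloring was developed by Spencer (1985) and Giannopoulos (1997), among others, and made algorithmic for convex sets by Rothvoss (2017). We borrow from Reis & Rothvoss (2020) the scheme of repeatedly reweighting a family so that a constant fraction of it vanishes. Friedland (2026) combines spectral sparsification with exact linear constraints. Our setting requires $N$ matrix-valued constraints, where $N$ may far exceed the number of retained features.

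## 3 Problem Setup

### 3.1 Masked Reconstruction with Non-IID Clients

**Clients.** Client $i\in[N]$ holds a matrix $A_i\in\mathbb R^{n_i\times d}$ whose columns are features. We write $\Sigma_i=A_i^\top A_i$ and $F_i=\Sigma_i^{1/2}$. No relation between the clients is assumed.

**Masks and Decoders.** A *mask* is a set $S\subseteq[d]$ of visible features. A matrix $D\in\mathbb R^{d\times d}$ is a *decoder on $S$* if $De_j=0$ for all $j\notin S$. Its loss on client $i$ is
$$\mathcal L_i(D)=\|A_i-A_iD^\top\|_F^2=\|(I-D)F_i\|_F^2 .$$
Copying the visible features never increases a loss, so this is the error of predicting the hidden features. We allow $T$ decoders on the same mask, and each client uses the best one for its data. The case $T=1$ is a single global model, and $T=N$ is full personalization.

### 3.2 Benchmark and Representability

Let $\mathcal F_k=\{X:0\preceq X\preceq I,\ \operatorname{tr}X\le k\}$, where $k\ge1$ is an integer. This set contains every orthogonal projection of rank at most $k$. Define
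$$\mathcal E_i(X)=\langle I-X,\Sigma_i\rangle,\qquad \mathrm{OPT}_k=\min_{\Pi}\max_i\mathcal E_i(\Pi),$$
where $\Pi$ ranges over these projections. For $N=1$, $\mathrm{OPT}_k$ is the error of rank-$k$ PCA. In general it is a lower bound on the worst-client loss of every single decoder on $k$ features, since such a decoder has rank at most $k$. Weighted or normalized objectives are obtained by rescaling the $A_i$.

**Definition 3.1** (Representability Vector). The representability vector (RV) of $X\in\mathcal F_k$ is $r(X)=(X_{11},\dots,X_{dd})$.

For a projection, $r_j=\|\Pi e_j\|^2$, which is the definition of Chen et al. (2026). We need only their definition and none of their theorems.

**Definition 3.2** (Optimal Mask Size). Let $m_T(k,N,\varepsilon)$ be the least $m$ such that, for all $d$ and all $A_1,\dots,A_N$, some mask of size at most $m$ has decoders $D_1,\dots,D_T$ with
$$\max_i\min_t\mathcal L_i(D_t)\le(1+\varepsilon)\,\mathrm{OPT}_k .$$

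Throughout, $0<\varepsilon\le1/4$ and
$$\Lambda=2+\varepsilon N/k .$$
The letters $c,C$ denote positive absolute constants. Our algorithms run in expected polynomial time with real arithmetic. Eigendecompositions and convex programs are treated as solved exactly.

## 4 Theoretical Insights

This section states the main results. Section 5 describes the construction, and Appendix A contains the complete proofs.

### 4.1 One Small Mask Serves Every Client

**Theorem 4.1** (Upper Bound). *Given $X\in\mathcal F_k$ and $T\ge1$, one can compute a mask $S$ and decoders $D_1,\dots,D_T$ on $S$ such that*
$$|S|\le C\,T\,\frac k\varepsilon\,\Lambda^{1/(T+1)},\qquad \min_t\mathcal L_i(D_t)\le(1+\varepsilon)\,\mathcal E_i(X)\quad\text{for every }i .$$

Minimizing $\max_i\mathcal E_i(X)$ over $\mathcal F_k$ is a semidefinite program with value at most $\mathrm{OPT}_k$. Applying the theorem to its solution therefore gives a $(1+\varepsilon)$-approximation to $\mathrm{OPT}_k$ in polynomial time. Because the guarantee is client by client, it also holds for every nonnegative weighting of the losses. This includes the weightings induced by a federated or decentralized topology.

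### 4.2 Personalization Reduces a Square Root to a Logarithm

**Theorem 4.2** (Lower Bounds). *For all $k,N,T\ge1$, the following statements hold:*

1. $m_T(k,N,\varepsilon)\ge c\,(k/\varepsilon)\log\Lambda$.
2. $m_1(k,N,\varepsilon)\ge c\,(k/\varepsilon)\,\Lambda^{1/2}$.
3. $m_T(k,N,\varepsilon)\ge c\,(k/\varepsilon)\,\Lambda^{1/(T+1)}/\log(N/\varepsilon)$.

Taking $T=1$ and $T=\lceil\log_2\Lambda\rceil$ in Theorem 4.1 answers our question.

**Corollary 4.3.** *With absolute implied constants,*
$$m_1=\Theta\!\left(\frac k\varepsilon+\sqrt{\frac{kN}{\varepsilon}}\right),\qquad m_T=\Theta\!\left(\frac k\varepsilon\log\Big(2+\frac{\varepsilon N}{k}\Big)\right)\quad\text{for all }T\ge\log_2\Lambda .$$

The intuition for the gap is that a shared decoder amplifies each visible feature in order to predict many hidden ones. Any visible feature may be noisy for some client, so the decoder must spread its weight widely. With several decoders, that client can switch to one that avoids its noisy features. Logarithmically many decoders already give the full benefit of personalization.

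### 4.3 Impact of the Benchmark

Two stronger benchmarks are natural. The first compares each client with its own best rank-$k$ subspace. Clients supported on disjoint features then force $\Omega(Nk/\varepsilon)$ features, so sharing saves nothing in the worst case.

The second is the best set of $k$ columns with personalized decoders. Let $\mathcal L_i(S)$ be the least loss of client $i$ over all decoders on $S$, and let $\mathrm{COL}_k=\min_{|S|\le k}\max_i\mathcal L_i(S)$.

**Proposition 4.4.** *Fix $\delta\in(0,1)$. Unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time algorithm finds, on every instance, a mask with*
$$|S|\le k\,2^{(\log N)^{1-\delta}}\qquad\text{and}\qquad\max_i\mathcal L_i(S)\le2^N\,\mathrm{COL}_k .$$

## 5 From Representability to a Mask

The construction has three steps. The first reweights the features so that few remain, while approximately preserving one matrix product per client.

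**Lemma 5.1** (Simultaneous Sparsification). *Let $\kappa\ge1$ and $0<\delta\le1$. Let $U,R_1,\dots,R_N$ be matrices with $d$ rows, where $\|U\|_F^2\le\kappa$. One can compute a nonnegative diagonal matrix $Z$ with at most $C(\kappa/\delta+\sqrt{\kappa N/\delta})$ nonzero entries such that*
$$\|U^\top(Z-I)R_i\|_F^2\le\delta\,\|R_i\|_F^2\qquad\text{for every }i .$$

In our applications, the squared row norms of $U$ form an RV. Each round reweights only features whose current representability and residual energy are both small.

The second step reconstructs a subspace exactly. Lemma 5.1 gives no spectral guarantee, so some directions may be lost. They make up at most a quarter of the subspace, and we recurse on them.

**Lemma 5.2** (Recovering a Subspace). *Let $\Pi$ be an orthogonal projection of rank at most $k$, and let $0<\delta\le1/16$. One can compute a decoder $E$ on at most $C(k/\delta+\sqrt{kN/\delta})$ features such that $\Pi E=E$, $E\Pi=\Pi$, and*
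$$\|(\Pi-E)F_i\|_F^2\le16\delta\,\|(I-\Pi)F_i\|_F^2\qquad\text{for every }i .$$

The third step handles a fractional $X$. We apply Lemma 5.2 to its large eigenvalues and Lemma 5.1 to the rest, without first rounding $X$ to a rank-$k$ subspace.

**Proposition 5.3** (Shared Decoder). *Given $X\in\mathcal F_k$, one can compute a decoder $D$ on at most $C(k/\varepsilon+\sqrt{kN/\varepsilon})$ features and a matrix $Q\succeq0$ such that:*

1. $(I-D)^\top(I-D)\preceq I-X+Q$;
2. $\langle Q,\Sigma_i\rangle\le\varepsilon\,\mathcal E_i(X)$ *for every $i$;*
3. $Qx=0$ *whenever $Xx=x$.*

Since $Q\succeq0$, a decoder built for an average of clients serves most of them. Applying this observation $T-1$ times, and then treating the remaining clients together, gives Theorem 4.1.

## 6 Conclusion

We determined how many features $N$ heterogeneous clients must share to match their best common subspace. The single-matrix bound $\Theta(k/\varepsilon)$ persists up to $k/\varepsilon$ clients. Beyond that point the cost grows as a square root with one decoder and as a logarithm with personalized decoders. Our constants are large, and a logarithmic gap remains for intermediate $T$. It is also open whether an efficient algorithm can avoid the square root when compared only with the best $k$ columns and one shared decoder.

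## A Appendix

### A.1 Cited Results

**Fact A.1** (Royen, 2014). For closed, origin-symmetric convex sets, the standard Gaussian measure of an intersection is at least the product of the measures.

**Fact A.2** (Rothvoss, 2017). Let $K\subseteq\mathbb R^n$ be a symmetric convex set with Gaussian measure at least $e^{-n/500}$ and a polynomial-time separation oracle. A randomized polynomial-time algorithm finds $y\in K\cap[-1,1]^n$ with at least $n/9000$ coordinates in $\{-1,1\}$.

**Fact A.3** (Harris, 1960). For increasing events determined by independent real random variables, the probability of an intersection is at least the product of the probabilities.

**Fact A.4** (Foster et al., 2015). Fix $\delta\in(0,1)$. The input is an integer $k$, a matrix $B$ with $p$ columns, and a vector $y$ promised to lie in the span of $k$ columns. Unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time algorithm always finds a $k\,2^{(\log p)^{1-\delta}}$-sparse $x$ with $\|Bx-y\|^2\le1$.

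### A.2 Proof of Lemma 5.1

Rescale each nonzero $R_i$ to have Frobenius norm one. Write $u_j$ and $z_{ij}$ for the $j$-th rows of $U$ and $R_i$, viewed as column vectors. Set
$$w_{ij}=\|z_{ij}\|^2,\qquad \mu_j=\frac{\|u_j\|^2}{\kappa}+\frac1N\sum_iw_{ij}.$$
Then $\sum_jw_{ij}\le1$ and $\sum_j\mu_j\le2$.

Let $\rho=1/36000$ and $\Gamma=(1-\sqrt{1-\rho})^{-1}$. Fix a constant $H\ge12000$ with $H\ge1+2\Gamma\sqrt{12H}$. Put
$$m_*=C_0\big(\kappa/\delta+\sqrt{\kappa N/\delta}\big),$$
where $C_0\ge\max(2000,36\Gamma^2)$ is chosen at the end. Note that $m_*\ge C_0$.

We maintain weights $s\in\mathbb R_{\ge0}^d$, initially all one, and perform rounds while the support size $m$ exceeds $m_*$. At the start of each round we require
$$\sum_js_j\mu_j\le3,\qquad h_i:=\sum_js_jw_{ij}\le H\lambda\quad\text{for all }i,\qquad\text{where }\lambda=1+N/m. \tag{1}$$
Both conditions hold initially. The first implies $\sum_ih_i\le3N$.

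**One round.** Let $J$ consist of the $\lceil m/2\rceil$ indices in the support with smallest $s_j\mu_j$. By (1), each $j\in J$ has $s_j\mu_j\le6/m$. Hence
$$s_j\|u_j\|^2\le6\kappa/m,\qquad s_jw_{ij}\le6N/m .$$
For $y\in\mathbb R^J$, define the seminorms
$$f_0(y)=\Big|\sum_{j\in J}y_js_j\mu_j\Big|,\quad f_i(y)=\Big|\sum_{j\in J}y_js_jw_{ij}\Big|,\quad g_i(y)=\Big\|\sum_{j\in J}y_js_ju_jz_{ij}^\top\Big\|_F .$$
For a standard Gaussian $y$, the preceding bounds give
$$\mathbb Ef_0^2\le\frac{18}m,\qquad\mathbb Ef_i^2\le\frac{6N}mh_i,\qquad\mathbb Eg_i^2\le\frac{6\kappa}mh_i .$$
Let $K$ be the symmetric convex set defined by
$$f_0^2\le\frac{36}m,\qquad f_i^2\le\frac{12HN\lambda}m,\qquad g_i^2\le\frac{12H\kappa\lambda}m\qquad(i\in[N]). \tag{2}$$

By Markov's inequality, the first constraint fails with probability at most $1/2$. Each of the two constraints of client $i$ fails with probability at most $h_i/(2H\lambda)\le1/2$. These $2N$ bounds sum to at most $3N/(H\lambda)\le3m/H$.

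Since $1-p\ge e^{-2p}$ for $0\le p\le1/2$, Fact A.1 shows that $K$ has Gaussian measure at least
$$\tfrac12e^{-6m/H}\ge\tfrac12e^{-12|J|/H}\ge e^{-|J|/500}.$$
The last step uses $H\ge12000$ and $|J|\ge1000$.

The constraints (2) are explicit convex quadratics, so Fact A.2 applies. It gives $y\in K\cap[-1,1]^J$ with at least $|J|/9000$ coordinates equal to $\pm1$. This property can be checked, so we repeat the algorithm until it succeeds. After replacing $y$ by $-y$ if necessary, at least $\rho m$ coordinates equal $-1$. Update $s_j\leftarrow s_j(1+y_j)$ for $j\in J$. The weights stay nonnegative, and the new support has size at most $(1-\rho)m$.

**The invariants persist.** Let $m_1>m_2>\cdots$ be the support sizes at the starts of the rounds. Their geometric decay gives
$$\sum_{u\le t}m_u^{-a}\le\Gamma m_t^{-a}\qquad\text{for }a\in\{1/2,1\}. \tag{3}$$
After round $t$, (2) and (3) imply
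$$\sum_js_j\mu_j\le2+6\Gamma/\sqrt{m_*}\le3$$
and
$$h_i\le1+\Gamma\sqrt{12H}\Big(\sqrt{N/m_t}+N/m_t\Big)\le H(1+N/m_t).$$
The support only shrinks, so (1) holds at the start of the next round.

**The final error.** After $O(\log d)$ rounds the support has size at most $m_*$. Let $Z=\operatorname{diag}(s)$. Each round changes $U^\top ZR_i$ by $g_i(y)$ in Frobenius norm. By (2) and (3),
$$\|U^\top(Z-I)R_i\|_F\le\Gamma\sqrt{12H}\left(\sqrt{\frac\kappa{m_*}}+\frac{\sqrt{\kappa N}}{m_*}\right)\le\Gamma\sqrt{12H}\left(\frac1{\sqrt{C_0}}+\frac1{C_0}\right)\sqrt\delta .$$
This is at most $\sqrt\delta$ for a sufficiently large constant $C_0$. ∎

### A.3 Proof of Lemma 5.2

We construct orthogonal projections $\Pi_t$ and decoders $E_t$, starting from $\Pi_0=\Pi$ and $E_0=0$. Write $M_t=I-E_t-\Pi_t$. We maintain three properties:

- $\Pi_t\preceq\Pi$, and $k_t:=\operatorname{rank}\Pi_t\le4^{-t}k$;
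- the range of $E_t$ lies in the range of $\Pi-\Pi_t$;
- $M_t\Pi=0$.

They hold at $t=0$. The second property implies $\Pi_tM_t=0$.

**One step.** Suppose $k_t\ge1$. Write $\Pi_t=VV^\top$ with $V^\top V=I_{k_t}$, and let $\delta_t=2^{-t}\delta$. Apply Lemma 5.1 with $U=V$, $\kappa=k_t$ and accuracy $\delta_t$ to the $N+1$ matrices $M_tF_1,\dots,M_tF_N,V$. Put $G=V^\top ZV$. Since $V^\top M_t=0$, we obtain
$$\|V^\top ZM_tF_i\|_F^2\le\delta_t\|M_tF_i\|_F^2,\qquad\|G-I\|_F^2\le\delta_tk_t. \tag{4}$$
In particular, at most $4\delta_tk_t\le k_t/4$ eigenvalues of $G$ are below $1/2$.

Let $P$ be the spectral projection of $G$ onto its eigenvalues that are at least $1/2$. Let $G^\sharp$ invert $G$ on the range of $P$ and vanish on its complement. Then $\|G^\sharp\|\le2$ and $G^\sharp G=P$. Define
$$\Pi_{t+1}=V(I-P)V^\top,\qquad E_{t+1}=E_t+VG^\sharp V^\top Z(I-E_t).$$
The decoder $E_{t+1}$ uses only the features of $E_t$ and the support of $Z$.

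Substituting $I-E_t=\Pi_t+M_t$ gives
$$E_{t+1}=E_t+(\Pi_t-\Pi_{t+1})+Y_t,\qquad M_{t+1}=M_t-Y_t,\qquad Y_t:=VG^\sharp V^\top ZM_t .$$
The range of $Y_t$ lies in that of $\Pi_t-\Pi_{t+1}$, and $Y_t\Pi=0$. Thus all three properties persist.

The ranges of $Y_t$ and $M_t$ are orthogonal, because $\Pi_tM_t=0$. By (4),
$$\|M_{t+1}F_i\|_F^2=\|M_tF_i\|_F^2+\|Y_tF_i\|_F^2\le(1+4\delta_t)\|M_tF_i\|_F^2 .$$

**Termination.** Stop when $k_t=0$, and set $E=E_t$. The invariants give $\Pi E=E$ and $E\Pi=\Pi$. Since $\prod_t(1+4\delta_t)\le e^{8\delta}\le1+16\delta$,
$$\|(I-E)F_i\|_F^2\le(1+16\delta)\|(I-\Pi)F_i\|_F^2 .$$
The two terms in $I-E=(I-\Pi)+(\Pi-E)$ have orthogonal ranges, so the claimed error bound follows.

Finally, $k_t/\delta_t\le2^{-t}k/\delta$. The numbers of features added in the steps therefore sum to $O(k/\delta+\sqrt{kN/\delta})$. ∎

### A.4 Proofs of Proposition 5.3 and Theorem 4.1

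**Proof of Proposition 5.3.** Let $\Pi$ be the spectral projection of $X$ onto its eigenvalues that are at least $1/2$, and let $X_0=X(I-\Pi)$. Then $\operatorname{rank}\Pi\le2k$, $\operatorname{tr}X_0\le k$, and
$$I-X\succeq I-\Pi-X_0\succeq\tfrac12(I-\Pi). \tag{5}$$

Set $\delta=\varepsilon/36$. Obtain $E$ from Lemma 5.2, and put $M=I-E$. By (5),
$$\|(\Pi-E)F_i\|_F^2\le32\delta\,\mathcal E_i(X),\qquad\|MF_i\|_F^2\le4\,\mathcal E_i(X). \tag{6}$$
Apply Lemma 5.1 with $U=X_0^{1/2}$, $\kappa=k$, accuracy $\delta$, and $R_i=MF_i$. Define
$$D=E+X_0ZM,\qquad Q=(\Pi-E)^\top(\Pi-E)+M^\top(Z-I)X_0(Z-I)M .$$
The decoder $D$ uses only the features of $E$ and the support of $Z$, which gives the size bound.

Fix $x\in\mathbb R^d$ and let $z=Mx$. Since $X_0^2\preceq X_0$,
$$\begin{aligned}\|(I-D)x\|^2&=\|z-X_0Zz\|^2\\&\le\|z\|^2-2z^\top X_0Zz+\|X_0^{1/2}Zz\|^2\\&=z^\top(I-X_0)z+\|X_0^{1/2}(Z-I)z\|^2 .\end{aligned}$$
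Now $z=(I-\Pi)x+(\Pi-E)x$. The second term lies in the range of $\Pi$, where $X_0$ vanishes. Therefore
$$z^\top(I-X_0)z=x^\top(I-\Pi-X_0)x+\|(\Pi-E)x\|^2 .$$
Together with (5), this proves statement 1.

By (6) and Lemma 5.1, $\langle Q,\Sigma_i\rangle\le(32\delta+4\delta)\mathcal E_i(X)$, which is statement 2. Since $E\Pi=\Pi$, we have $Q\Pi=0$, which gives statement 3. ∎

**Proof of Theorem 4.1.** Say that a pair $(D,Q)$ from Proposition 5.3 *serves* client $i$ if $\langle Q,\Sigma_i\rangle\le\varepsilon\mathcal E_i(X)$. By statement 1, this implies $\mathcal L_i(D)\le(1+\varepsilon)\mathcal E_i(X)$.

If $\mathcal E_i(X)=0$, the range of $\Sigma_i$ lies in the kernel of $I-X$. By statement 3, every such pair serves client $i$. Let $\mathcal I$ initially contain all other clients, and put $L=\Lambda^{1/(T+1)}$.

Repeat the following $T-1$ times, or until $\mathcal I$ is empty. Apply Proposition 5.3 with accuracy $\varepsilon/L$ to the single matrix
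$$\bar\Sigma=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\frac{\Sigma_i}{\mathcal E_i(X)} .$$
This uses $O(Lk/\varepsilon)$ features and gives $\langle Q,\bar\Sigma\rangle\le\varepsilon/L$. Since $Q\succeq0$, Markov's inequality shows that at most $|\mathcal I|/L$ clients of $\mathcal I$ are not served. Remove the served clients from $\mathcal I$.

At the end, $|\mathcal I|\le N/L^{T-1}\le L^2k/\varepsilon$. Apply Proposition 5.3 once more with accuracy $\varepsilon$ to the remaining clients, or to the zero matrix if none remain. This again uses $O(Lk/\varepsilon)$ features. The union of the masks has size $O(TLk/\varepsilon)$, and every client is served. ∎

### A.5 Proof of Theorem 4.2

An instance with fewer than $N$ clients can be padded with duplicates, so it suffices to use at most $N$.

**Block instances.** These adapt the classical single-matrix example of Deshpande & Vempala (2006). Divide $d=kb$ features into $k$ blocks of size $b$. Let $v_\beta$ be the normalized indicator of block $\beta$, and let $\Pi=\sum_\beta v_\beta v_\beta^\top$. Each client has
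$$\Sigma=8\Pi+\operatorname{diag}(\omega)$$
for a probability vector $\omega$. Then $\mathcal E(\Pi)=1-1/b$, so $\mathrm{OPT}_k\le1$. For a decoder $D$ on $S$ and $j\in S\cap\beta$, define
$$\gamma_j=\langle v_\beta,De_j-e_j\rangle/\sqrt b .$$

**Lemma A.5.** *Suppose that $|S|\le\min(b/4,\ \varepsilon/\|\omega\|_\infty)$ and $\mathcal L(D)\le1+\varepsilon$. Then*
$$\sum_{j\in S\cap\beta}\gamma_j\ge\frac14\quad\text{for every block }\beta,\qquad\qquad\sum_{j\in S}b\,\omega_j\gamma_j^2\le2\varepsilon. \tag{7}$$

*Proof.* We have
$$\mathcal L(D)=8\sum_\beta\|v_\beta-Dv_\beta\|^2+\sum_j\omega_j\|e_j-De_j\|^2 .$$
Since $\mathcal L(D)\le2$, each $\|v_\beta-Dv_\beta\|$ is at most $1/2$, and so $\langle v_\beta,Dv_\beta\rangle\ge1/2$. The first sum in (7) equals $\langle v_\beta,Dv_\beta\rangle-|S\cap\beta|/b$, which is at least $1/4$.

For $j\notin S$ we have $\|e_j-De_j\|^2=1$, and these indices contribute at least $1-\varepsilon$ to the loss. For $j\in S$ we have $\|e_j-De_j\|^2\ge b\gamma_j^2$. This proves the second inequality. ∎

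In the next two constructions, we take $b$ so large that any mask violating the size hypothesis of Lemma A.5 already exceeds the claimed bound.

**One client.** Take $\omega$ uniform. By (7), $\sum_{j\in S}\gamma_j\ge k/4$ and $\sum_{j\in S}\gamma_j^2\le2\varepsilon k$. The Cauchy–Schwarz inequality gives
$$m_T(k,N,\varepsilon)\ge\frac k{32\varepsilon}\qquad\text{for all }N,T. \tag{8}$$
This proves all three statements when $\varepsilon N\le k$. From now on assume $x:=\varepsilon N/k>1$, so that $\Lambda\le3x$.

**Statement 2.** Let $p=\lfloor N/k\rfloor\ge N/(2k)$, and take $b$ divisible by $p$. Split each block into $p$ equal parts. For each part, create a client with $\omega$ uniform on that part.

One decoder must serve all these clients, so (7) gives $p\gamma_j^2\le2\varepsilon$ for every $j\in S$. The first inequality in (7) then forces at least $\sqrt{p/(32\varepsilon)}$ visible features in every block. Hence $|S|\ge\frac18\sqrt{kN/\varepsilon}$.

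**Statement 1.** We use the standard set-cover construction over $\mathbb F_2$ (see Vazirani, 2001). Let
$$a=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon),\qquad h=\lfloor\log_2(N/(ka))\rfloor .$$
Since $N/(ka)\ge2x$, we have $h\ge1$ and $h\ge c\log\Lambda$.

The features are $[k]\times[a]\times\mathbb F_2^h$. For each $(\beta,u,z)$ with $z\ne0$, create a client whose data matrix is the single row indicating the set
$$W=\{(\beta,u,y):\langle z,y\rangle=1\}.$$
There are at most $N$ clients, and each set has size $2^{h-1}$.

Let $\Pi$ project onto the vectors that depend only on $\beta$. Every client has $\mathcal E(\Pi)=(1-\frac1{2a})|W|$. Since $\varepsilon\le1/(2a)$, it follows that $(1+\varepsilon)\mathrm{OPT}_k<|W|$.

If $S$ misses $W$, every decoder on $S$ has loss exactly $|W|$ on that client. Thus $S$ must meet every such set. For each $(\beta,u)$, the selected vectors $y$ must then span $\mathbb F_2^h$. Therefore $|S|\ge kah$.

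**Statement 3.** For a small constant $c_0\le1$, let
$$q=\left\lfloor\frac{c_0\,x^{1/(T+1)}}{\varepsilon\log(N/\varepsilon)}\right\rfloor .$$
If $q<1/\varepsilon$, the statement follows from (8). Assume $q\ge1/\varepsilon$, and note that $kq\le N$. We construct a block instance on which no mask of size at most $kq$ suffices.

*Random noise profiles.* Let $2^J$ be the least power of two that is at least $256\varepsilon q^2$. Set
$$\theta=\frac1{J+2},\qquad\pi=\frac{\theta}{512\,\varepsilon q},\qquad b=\Big\lceil2\cdot4^J\log(2\pi^{-T})+2^{J+1}kq/\varepsilon\Big\rceil .$$
Let $\xi_1,\dots,\xi_b$ be independent, with values in $\{0,1,2,4,\dots,2^J\}$ and
$$\Pr(\xi_j\ge2^h)=\theta2^{-h}\qquad(0\le h\le J).$$
Their mean is $\theta(1+J/2)=1/2$. By Hoeffding's inequality, their average $\bar\xi$ exceeds $1$ with probability at most $e^{-b/(2\cdot4^J)}\le\pi^T/2$.

*Profiles that defeat one decoder.* Consider any $\gamma\in\mathbb R^b$ with at most $q$ nonzero entries and $\sum_j\gamma_j\ge1/4$. Call $j$ *heavy* if $|\gamma_j|\ge1/(8q)$. The heavy entries have $\ell_1$ norm at least $1/8$, so their squares sum to at least $1/(64q)$.

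For heavy $j$, let $h_j\ge0$ be the least integer with $2^{h_j}\gamma_j^2>2\varepsilon$. Then
$$2^{h_j}\le\max(1,4\varepsilon/\gamma_j^2)\le2^J .$$
Let $\mathcal B_\gamma$ be the increasing event that $\xi_j\ge2^{h_j}$ for some heavy $j$. The probabilities of these independent events sum to at least
$$\theta\min\Big(1,\frac1{256\,\varepsilon q}\Big)=2\pi .$$
Hence $\Pr(\mathcal B_\gamma)\ge1-e^{-2\pi}\ge\pi$.

*Profiles that defeat $T$ decoders.* By Fact A.3, any $T$ such events hold together with $\bar\xi\le1$ with probability at least $\pi^T/2$. Each event is specified by at most $q$ pairs $(j,h_j)$, so there are at most $(b(J+1)+1)^{qT}$ tuples of events. Draw
$$n_0=\big\lceil2\pi^{-T}qT\log(b(J+1)+1)\big\rceil+1$$
independent profiles. By a union bound, there is an outcome in which every tuple of events holds for some profile with $\bar\xi\le1$. Fix this outcome and discard the profiles with $\bar\xi>1$.

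*The instance.* For each block and each remaining profile, create a client with $\omega_j=(\xi_j+1-\bar\xi)/b$ on that block and $\omega_j=0$ elsewhere. This is a probability vector with $\|\omega\|_\infty\le2^{J+1}/b$. By the choice of $b$, Lemma A.5 applies whenever $|S|\le kq$.

We check that there are at most $N$ clients. We have $\pi^{-1}\le C\varepsilon q\log q$ and $\log(b(J+1)+1)\le C\log(Tkq)$. Thus, for an absolute constant $C_1$,
$$\varepsilon n_0\le\big(C_1\varepsilon q\log(kq)\big)^{T+1}\le x,$$
where the last step uses $kq\le N$ and $c_0\le1/C_1$. Hence $kn_0\le N$.

*The contradiction.* Suppose that $|S|\le kq$ and that $T$ decoders on $S$ give every client loss at most $1+\varepsilon$. We may assume that each decoder achieves this for some client, replacing unused decoders by duplicates.

Some block contains at most $q$ visible features. By the first inequality in (7), the vector $\gamma$ of each decoder on this block has the form considered above. Some client of the block therefore has a profile in all $T$ events $\mathcal B_\gamma$. For this client, every decoder has an index $j$ with
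$$b\,\omega_j\gamma_j^2\ge\xi_j\gamma_j^2>2\varepsilon .$$
This contradicts the second inequality in (7). Hence $m_T>kq$, which proves statement 3. ∎

### A.6 Proof of Proposition 4.4

Let $(B,y,k)$ be an instance of Fact A.4, where $B$ has $p$ columns, and put $g=2^{(\log p)^{1-\delta}}$. If $gk\ge p$, solving $Bx=y$ directly suffices, so assume $gk<p$.

Create $N=p$ clients on $2p$ features:
$$A_i=\big[\,\eta B\ \big|\ ye_i^\top\,\big],\qquad\eta=\frac{2^{-N}}{1+\sum_{u,j}|B_{uj}|}.$$
The $k$ promised columns of $B$ reconstruct $y$ exactly for every client. Hence $\mathrm{COL}_k\le\eta^2\|B\|_F^2\le4^{-N}$.

The supposed algorithm returns a mask $S$ with $|S|\le gk<p$ and $\mathcal L_i(S)\le1$ for all $i$. For some client $i$, feature $p+i$ is not in $S$. Every visible column of that client is either zero or a multiple of a selected column of $B$. Thus $y$ is within squared distance $1$ of the span of at most $gk$ columns of $B$. Least squares on these columns solves the problem of Fact A.4. ∎
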